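# The exact range of search directions in proximal-like contraction methods for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction methods of He, Liao and Wang move along a convex combination $(1-t)d_1+td_2$ of two directions, and their guaranteed progress increases with $t$. We ask how far $t$ can be pushed in their method for nonlinear monotone variational inequalities. We prove that the method converges on all solvable problems if and only if $0\le t\le1$. For each $t>1$, a strongly monotone linear problem in $R^3$ traps the iterates on a circle, whatever positive step lengths are used. The method also cycles on a linear complementarity problem. Under strong monotonicity with modulus $\mu$ and proximal parameter $\beta$, the admissible excess $t-1$ is of exact order $\sqrt{\beta\mu}$ as $\beta\mu\to0$. Square summable excesses are always admissible. For a constant $\beta$, Lipschitz constant $L$ and relaxation factor $\gamma$, we give divergent examples whenever $t>1$ and either $\gamma(1+\beta^2L^2)>2$ or $\gamma t>2$. Finally, for every $t>1$ and arbitrarily small $\beta L$, the distance to the solution can grow by any prescribed factor if the dimension is large enough.

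**Keywords.** Variational inequality, monotone, contraction methods, geminate directions, counterexample.

## 1 Introduction

Given a nonempty closed convex set $\Omega\subset R^n$ and a continuous monotone mapping $F:R^n\to R^n$, we consider the problem of finding $u^*\in\Omega$ with

$$\mathrm{VI}(\Omega,F)\qquad \langle u-u^*,F(u^*)\rangle\ge0,\qquad\forall\,u\in\Omega.\tag{1.1}$$

From a point $u\in\Omega$ that is not a solution, projection and contraction methods [5, 11] compute the predictor

$$\tilde u=P_\Omega[u-\beta F(u)],\tag{1.2}$$

where $\beta>0$ must satisfy

$$(\textbf{Accepting rule})\qquad r:=\frac{\beta\|F(u)-F(\tilde u)\|}{\|u-\tilde u\|}\le\nu,\qquad\nu\in(0,1).\tag{1.3}$$

The predictor supplies two directions, called geminate in [6]:

$$d_1=u-\tilde u-\beta(F(u)-F(\tilde u)),\qquad d_2=\beta F(\tilde u).\tag{1.4}$$

He, Liao and Wang [6, Section 7] take the new iterate

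$$u^{\rm new}=P_\Omega[u-\alpha d(t)],\qquad d(t)=(1-t)d_1+td_2.\tag{1.5}$$

With $\alpha=1$, the values $t=0$ and $t=1$ give the methods of Tseng [13] and Korpelevich [8]. The *general method* uses

$$\alpha=\gamma\alpha^*,\qquad\alpha^*=\frac{\varphi}{\|d_1\|^2},\qquad\varphi=\langle u-\tilde u,d_1\rangle,\qquad\gamma\in[1,2).\tag{1.6}$$

The endpoints $t=0$ and $t=1$ were compared in [7], and their ergodic rates were obtained in [1]. Theorems 7.1–7.3 of [6] give convergence for all $t\in[0,1]$, together with a lower bound on the progress of one step. The expression for this bound is nondecreasing on the whole half-line $t\ge0$, and the experiments in [6] favour $t=1$ over $t=0$. A value $t>1$ costs no additional evaluation or projection, so it is the natural next candidate for an improvement. To our knowledge, it has not been analysed.

We show that the interval $[0,1]$ cannot be enlarged, and we determine the order by which it grows under strong monotonicity. The basic examples apply to the method as implemented in [6]. Procedure 6.1 there starts from $\beta=1$, takes $\nu=0.9$, and keeps $\beta$ while $0.3<r<0.9$. The orbits in Sections 3 and 4 have $\beta=1$ and $\nu/2<r<\nu$, so this procedure never intervenes. We then examine the stricter requirement that $\beta$ be constant and small relative to a global Lipschitz constant.

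Sharp parameter ranges have recently been studied for other schemes [9, 10]. Our constructions use several known devices. Rotations are the classical obstruction to the projected gradient method. Cycles, including cycles on regular polygons, serve as counterexamples in [3, 4]. Building a convex set from prescribed points and normals is the interpolation argument for indicator functions in [12].

We assume throughout that the solution set $\Omega^*$ is nonempty, that $u^0\in\Omega$, and that the parameters $\beta_k$ satisfy (1.3) and lie in an interval $[\beta_L,\beta_U]\subset(0,\infty)$. The numbers $\gamma\in[1,2)$ and $\nu\in(0,1)$ are arbitrary but fixed. We say that $F$ has modulus $\mu\ge0$ if $\langle u-v,F(u)-F(v)\rangle\ge\mu\|u-v\|^2$ for all $u,v$. We identify $R^2$ with $\mathbb C$. The following standard fact is used to compute projections.

**Lemma 1.1** *Let $x\in\Omega$. Then $P_\Omega[x+\eta]=x$ if and only if $\eta$ is normal to $\Omega$ at $x$, that is, $\langle\eta,x-x'\rangle\ge0$ for all $x'\in\Omega$.*

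Section 2 extends the progress inequality to all $t\ge0$ and derives the convergence results. Section 3 gives the matching examples, and Section 4 treats complementarity problems. Sections 5 and 6 deal with a constant parameter $\beta$. Section 7 states what remains open.

## 2 The extrapolated directions

We write

$$p=u-\tilde u,\qquad\eta=d_1-d_2=u-\beta F(u)-\tilde u,\qquad\varepsilon=t-1.$$

By Lemma 1.1, $\eta$ is normal to $\Omega$ at $\tilde u$. The search direction is

$$d(t)=d_1-t\eta=\beta F(\tilde u)-\varepsilon\eta.\tag{2.1}$$

Thus $t>1$ adds an outward push along the normal at the predictor. We measure the excess by

$$\rho(t)=0\quad(0\le t\le1),\qquad\rho(t)=1-1/t\quad(t>1).$$

### 2.1 The progress inequality

**Theorem 2.1** *Let $F$ have modulus $\mu\ge0$. Let $t\ge0$, $\rho=\rho(t)$ and $\alpha>0$, and put*

$$\bar u=u-\alpha d_1,\qquad q(\alpha)=2\alpha\varphi-\alpha^2\|d_1\|^2.$$

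*Then, for every $u^*\in\Omega^*$,*

$$\begin{aligned}(1-\rho^2)\|u^{\rm new}-u^*\|^2\le{}&\|u-u^*\|^2-q(\alpha)-2\alpha\beta\mu\|\tilde u-u^*\|^2\\&-\big(\|u^{\rm new}-\bar u\|-\rho\|u^{\rm new}-u^*\|\big)^2.\end{aligned}\tag{2.2}$$

**Proof.** Put $x=u^{\rm new}$ and $g=\langle\eta,\tilde u-u^*\rangle\ge0$. Since $d_1=\beta F(\tilde u)+\eta$ and $\langle F(u^*),\tilde u-u^*\rangle\ge0$,

$$\langle d_1,u-u^*\rangle\ge\varphi+\beta\mu\|\tilde u-u^*\|^2+g.$$

Hence

$$\|\bar u-u^*\|^2\le\|u-u^*\|^2-q(\alpha)-2\alpha\beta\mu\|\tilde u-u^*\|^2-2\alpha g.\tag{2.3}$$

We have $x=P_\Omega[\bar u+\alpha t\eta]$. Applying Lemma 1.1 at $x$ and then at $\tilde u$ gives

$$\langle\bar u-x,x-u^*\rangle\ge-\alpha t\langle\eta,x-u^*\rangle\ge-\alpha tg.$$

The same inner product is also at least $-\|\bar u-x\|\,\|x-u^*\|$. Combine these bounds with weights $1-\rho$ and $\rho$. Since $(1-\rho)t\le1$,

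$$\langle\bar u-x,x-u^*\rangle\ge-\alpha g-\rho\|\bar u-x\|\,\|x-u^*\|.\tag{2.4}$$

Insert (2.3) and (2.4) into

$$\|x-u^*\|^2=\|\bar u-u^*\|^2-\|\bar u-x\|^2-2\langle\bar u-x,x-u^*\rangle.$$

The terms in $g$ cancel, and completing the square gives (2.2). □

**Remark 2.1** For $\mu=0$ and $t\le1$, inequality (2.2) is Theorem 7.1 of [6]. For $\mu=0$, the proof uses only conditions (2.1a) and (2.1b) of [6] with $G=I$, so it applies to every such effective quadruplet.

### 2.2 Convergence of the general method

We have $2\varphi=\|d_1\|^2+(1-r^2)\|p\|^2$. By (1.3) and the arithmetic-geometric mean inequality,

$$\alpha^*>\tfrac12,\qquad q(\gamma\alpha^*)=\gamma(2-\gamma)\frac{\varphi^2}{\|d_1\|^2}\ge\kappa\|p\|^2,\qquad\kappa:=\gamma(2-\gamma)(1-\nu^2).\tag{2.5}$$

**Theorem 2.2** *Let the general method use $t_k\ge0$ in the $k$-th iteration.*

*(a) If $\sum_k\rho(t_k)^2<\infty$, then $\{u^k\}$ converges to a solution.*

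*(b) Let $F$ have modulus $\mu$, let $\beta_k\mu\ge m>0$ for all $k$, and let $t_k\equiv t$. Put $\tau(m)=\kappa\gamma m/(\kappa+\gamma m)$. Then*

$$\|u^{k+1}-u^*\|^2\le\frac{1-\tau(m)}{1-\rho(t)^2}\|u^k-u^*\|^2.$$

*In particular, the convergence is linear if $\rho(t)^2<\tau(m)$.*

**Proof.** (a) We use the usual quasi-Fejér argument [2]. The products $\pi_k=\prod_{j<k}(1-\rho(t_j)^2)$ decrease to a positive limit. By (2.2) and (2.5),

$$\pi_{k+1}\|u^{k+1}-u^*\|^2\le\pi_k\|u^k-u^*\|^2-\pi_k\kappa\|p^k\|^2.$$

Therefore $\|u^k-u^*\|$ converges for every solution $u^*$, and $p^k\to0$. By (1.3), $d_1^k\to0$ as well. Lemma 1.1 gives

$$\langle u'-\tilde u^k,F(\tilde u^k)-d_1^k/\beta_k\rangle\ge0,\qquad\forall\,u'\in\Omega.$$

Thus every cluster point of $\{u^k\}$ is a solution. Taking one of them as $u^*$ proves convergence.

(b) By the Cauchy–Schwarz and triangle inequalities,

$$\kappa\|p\|^2+\gamma m\|\tilde u-u^*\|^2\ge\tau(m)\|u-u^*\|^2.$$

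Use this in (2.2), together with (2.5). □

## 3 Divergence for strongly monotone linear VIs

In this section $\beta=1$, and the step lengths in (1.5) are arbitrary positive numbers.

### 3.1 The case $t<0$

Take $\Omega=[0,1]$ and $F(u)=\frac34\nu u+1+2/|t|$. The solution is $0$. For every $u\in(0,1]$ we have

$$\tilde u=0,\qquad r=\tfrac34\nu,\qquad d_1\le1,\qquad\eta\le-2/|t|.$$

By (2.1), $d(t)\le-1$. Thus $u^{\rm new}\ge u$, and the iterates never approach the solution.

### 3.2 The case $t>1$

The example combines a slow rotation with one stiff coordinate. The stiff coordinate drives the predictor against a sloping wall. The push $\varepsilon\eta$ is then of first order in the rotation angle, while the inward correction is of second order.

Define

$$\chi=\frac{\nu\rho(t)}8,\qquad s=\frac{\nu\chi}{4t},\qquad b=\frac{2s}{3t}.$$

Then $\chi<\nu/8$, $s<\chi/4$ and $\varepsilon s=2\chi^2$. On $\mathbb C\times R$ let

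$$F(z,f)=\big((1-e^{i\chi})z,\ 3tf\big),\qquad\Omega=\{(z,f)\mid|z|-1\le f-b\le0\}.\tag{3.1}$$

The set $\Omega$ is a solid circular cone with rim

$$\Gamma=\{(z,b)\mid|z|=1\}.$$

The mapping $F$ has modulus

$$\mu=1-\cos\chi\ge\nu^2\rho(t)^2/144.\tag{3.2}$$

The origin is an interior point of $\Omega$ and is the unique solution. We follow one iteration from $u=(z,b)\in\Gamma$.

**The predictor.** We have $u-F(u)=(e^{i\chi}z,b-2s)=\tilde u+\eta$, where

$$\tilde u=\big((1-s)e^{i\chi}z,\ b-s\big),\qquad\eta=s\,(e^{i\chi}z,-1).$$

The point $\tilde u$ lies on the lateral surface of $\Omega$, and $\eta$ is normal there. Hence $\tilde u$ is the predictor (1.2).

**The accepting rule.** Direct computation gives

$$\|p\|^2=2s^2+4(1-s)\sin^2(\chi/2)\in\big[0.96\chi^2,\ \tfrac98\chi^2\big].$$

The last coordinate of $F(u)-F(\tilde u)$ is $3ts=\frac34\nu\chi$, and its complex coordinate has modulus at most $\chi\|p\|$. Consequently

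$$\frac{\nu^2}2\le r^2\le\chi^2+\frac{9\nu^2}{16\cdot0.96}<0.61\nu^2.$$

**The direction.** Write $-d(t)=-F(\tilde u)+\varepsilon\eta=(w_1,w_2)$. Then

$$w_2=-3t(b-s)-\varepsilon s=(2t-1)s>0.\tag{3.3}$$

Since $0\le\cos\chi-\cos2\chi\le\frac32\chi^2$, the radial component satisfies

$$\mathrm{Re}(\bar zw_1)=\varepsilon s\cos\chi-(1-s)(\cos\chi-\cos2\chi)\ge\chi^2\big(2\cos\chi-\tfrac32\big)>0.\tag{3.4}$$

**The new iterate.** For every $\alpha>0$, the point $(z',f')=u-\alpha d(t)$ has $|z'|>1$ and $f'>b$. Its projection onto the set $\{|z|\le1,\ f\le b\}\supset\Omega$ is $(z'/|z'|,b)\in\Gamma$. This is therefore also its projection onto $\Omega$.

The inequalities (3.3), (3.4) and $\nu/2<r<\nu$ persist, with uniform margins, near the compact set $\Gamma$. Thus, given $\alpha_L>0$, every point of $\Omega$ close enough to $\Gamma$ is mapped into $\Gamma$ by any step $\alpha\ge\alpha_L$. We record the outcome.

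**Theorem 3.1** *Let $t>1$ and apply (1.2), (1.5) with $\beta_k\equiv1$ to problem (3.1). If $u^0\in\Gamma$, then for all positive step lengths and all $k$,*

$$u^k\in\Gamma,\qquad\|u^k-u^*\|>1,\qquad\nu/2<r_k<\nu.$$

*With unit steps or with the steps (1.6), every starting point in a neighbourhood of $\Gamma$ in $\Omega$ reaches $\Gamma$ in one iteration.*

### 3.3 The admissible range

For $m>0$, consider all problems and runs of the general method for which $\beta_k\mu\ge m$ for all $k$. Let $\rho^*(m)$ be the infimum of $\rho(t)$ over those $t>1$ for which some such run does not converge to the solution.

**Theorem 3.2** *(a) The general method with a constant $t\in R$ converges to a solution for all problems, starting points and parameters $\beta_k$ allowed in Section 1 if and only if $0\le t\le1$.*

*(b) For $0<m<\nu^2/144$,*

$$\sqrt{\frac{\kappa\gamma m}{\kappa+\gamma m}}\le\rho^*(m)\le\frac{12\sqrt m}{\nu}.$$

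*Hence the threshold for $t$ is $1+\Theta(\sqrt m)$ as $m\to0$, with constants depending only on $\gamma$ and $\nu$.*

**Proof.** Part (a) follows from Theorem 2.2(a), Subsection 3.1 and Theorem 3.1. The lower bound in (b) is Theorem 2.2(b). For the upper bound, choose $t$ with $\rho(t)=12\sqrt m/\nu$. By (3.2), the problem in Theorem 3.1 then has modulus at least $m$. □

**Remark 3.1** A direction $c_1d_1+c_2d_2$ with $c_1+c_2>0$ is a positive multiple of some $d(t)$. If either coefficient is negative, the examples above show that no rule for choosing positive step lengths makes the iteration convergent on all problems.

## 4 Cycles for linear complementarity problems

The curvature of $\Omega$ is not responsible for the failure. We now construct a cycle of the general method on an orthant, again with $\beta=1$.

Fix $t>1$, put $\bar r=\frac34\nu$, and choose $\lambda>\max\{\varepsilon,1+6/\varepsilon\}$. Let $e_0,\dots,e_{n-1}$ be the unit vectors of $R^n$, and let $S$ be the cyclic shift, $Se_j=e_{j+1}$. We seek a matrix $M$ commuting with $S$, and vectors $u,\tilde u$, such that

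$$\tilde u=u-Mu-e_0,\qquad Su=u-\alpha(M\tilde u-\varepsilon e_0).\tag{4.1}$$

For the moment $\alpha\in[\frac12,2]$ is a free parameter. All estimates below refer to $n\to\infty$ and are uniform in $\alpha$.

**The stiff part.** Put $B=1+\alpha\lambda(\lambda-1)$. For $M=\lambda I$, system (4.1) has the solution $(u,\tilde u)=(x,y)$, where

$$x_j=-\frac{\alpha(\lambda+\varepsilon)}{1-B^{-n}}B^{-j-1}\quad(0\le j<n),\qquad y=(1-\lambda)x-e_0.$$

Thus $x_j<0$ and $y_1>\dots>y_{n-1}>0$. Moreover,

$$\lim By_0=\alpha\varepsilon(\lambda-1)-1>2,\qquad By_1=1+y_0,\qquad\lim y_0<\varepsilon/\lambda<1.$$

Hence there is $c_0>0$ such that, for large $n$,

$$y_0\ge c_0,\qquad y_0-y_j\ge c_0\quad(j\ne0).\tag{4.2}$$

Also $\|x-y\|\to P(\alpha)$, where $P$ is continuous and positive.

**The slow part.** Let $\theta=2\pi/n$, and let $V$ be the plane of the vectors $(\mathrm{Re}\,Ze^{ij\theta})_{j}$ with $Z\in\mathbb C$. Such a vector has squared norm $n|Z|^2/2$. On $V$ the shift acts as multiplication by $e^{-i\theta}$, and the component of $e_0$ is $Z=2/n$.

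Put $Y=c\sqrt n$, where $c=c(\alpha)>0$ is defined by

$$2\pi^2c^2/\alpha^2=(\lambda^2/\bar r^2-1)P^2.\tag{4.3}$$

Let $M$ act on $V$ as multiplication by a complex number $\zeta$. The components $X=(Y+2/n)/(1-\zeta)$ of $u$ and $Y$ of $\tilde u$ then satisfy (4.1), provided that

$$\zeta=\frac{(1-e^{-i\theta})\big(1+2/(nY)\big)}{\alpha(1-\zeta)}+\frac{2\varepsilon}{nY}.$$

For large $n$ the right side is a contraction of the disc $|\zeta|\le\frac12$. Its fixed point depends continuously on $\alpha$, and

$$\zeta=\frac{i\theta}\alpha+\frac{2\varepsilon}{c\,n^{3/2}}+O(n^{-2}),\qquad X-Y=\zeta X+\frac2n=\frac{2\pi ic}{\alpha\sqrt n}+O(n^{-1}).\tag{4.4}$$

In particular, $\mathrm{Re}\,\zeta>0$ for large $n$.

Now let $M=\lambda I$ on $V^\perp$. Obtain $u$ and $\tilde u$ from $x$ and $y$ by replacing their components in $V$ with $X$ and $Y$. Then $M$ is strongly monotone, it commutes with $S$, and (4.1) holds.

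**The projections.** The $\ell_1$ norms of $x$ and $y$ are bounded, so the removed components have entries $O(1/n)$. Therefore, uniformly in $j$,

$$\tilde u_j=Y\cos j\theta+y_j+O(n^{-1}),\qquad u_j=Y\cos j\theta+x_j+O(n^{-1/2}).$$

Let $\Omega=\{w\mid w_j\le\tilde u_0\text{ for all }j\}$. By (4.2), for large $n$ this set contains $u$, $Su$ and $\tilde u$, and it has $0$ as an interior point. The vector $e_0$ is normal to $\Omega$ at $\tilde u$. For $F(w)=Mw$, system (4.1) thus says that $\tilde u$ is the predictor, $\eta=e_0$, and $u^{\rm new}=Su$.

**The accepting rule and the step length.** By (4.3) and (4.4),

$$\|p\|^2\to\lambda^2P^2/\bar r^2,\qquad\langle p,Mp\rangle\to\lambda P^2,\qquad\|Mp\|^2\to\lambda^2P^2.$$

Hence $r\to\bar r$ and

$$\alpha^*\to\frac{1-\bar r^2/\lambda}{1-2\bar r^2/\lambda+\bar r^2}\in\big(\tfrac12,1\big).$$

Fix a large $n$. The continuous function $\alpha\mapsto\gamma\alpha^*-\alpha$ is positive at $\frac12$ and negative at $2$. At one of its zeros, $\alpha$ is the step (1.6), and the symmetry gives $u^k=S^ku$ for all $k$.

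The isometry $w\mapsto\tilde u_0(1,\dots,1)^T-w$ maps $\Omega$ onto $R^n_+$. This establishes the next result.

**Theorem 4.1** *For every $t>1$ and every sufficiently large $n$, there is a strongly monotone linear complementarity problem in $R^n$ on which the general method has an orbit of period $n$, with $\beta_k\equiv1$ and $\nu/2<r_k<\nu$.*

## 5 Divergence with a constant proximal parameter

The examples for $t>1$ above satisfy (1.3), but have $\beta L>1$ for the global Lipschitz constant $L$. We now prescribe both $\beta$ and $L$. We take $F(u)=Mu/\beta$, where $M$ is skew-symmetric and invertible with $\|M\|\le\beta L$. Then

$$r=\frac{\|Mp\|}{\|p\|},\qquad\alpha^*=\frac1{1+r^2}.\tag{5.1}$$

The origin will be an interior point of $\Omega$. It is then the only solution, because any solution $x$ satisfies $\langle Mx,u\rangle\ge0$ for all $u$ near $0$.

**Remark 5.1** For skew-symmetric $M$, the quantities $d_1,d_2,\varphi$ of the method for linear VIs in [6, Section 4], with $v=u$, coincide with ours. Its accepting rule follows from (1.3). The results of Sections 5 and 6 therefore apply to that method as well.

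### 5.1 The case $\gamma(1+\beta^2L^2)>2$

Let $t>1$ and $M(z_1,z_2)=(-i\omega_1z_1,-i\omega_2z_2)$. For $D_1,D_2>0$ put

$$\tilde u_j=\frac{1+i\omega_j}{1+D_j}u_j,\qquad\eta_j=D_j\tilde u_j,$$

so that $\tilde u+\eta=u-Mu$. The point $u'=u-\alpha(M\tilde u-\varepsilon\eta)$ satisfies

$$\frac{|u_j'|^2}{|u_j|^2}=1+\frac{\alpha\,\Phi(\omega_j,D_j,\alpha)}{(1+D_j)^2},\tag{5.2}$$

where

$$\Phi(\omega,D,\alpha)=\alpha(\omega^2+\varepsilon^2D^2)(1+\omega^2)-2(\omega^2-\varepsilon D)(1+D).$$

**The parameters.** Choose $0<\omega_-<\omega_+\le\beta L$ with $\gamma(1+\omega_-^2)<2<\gamma(1+\omega_+^2)$. Fix $D_2>0$ so small that

$$\Phi(\omega_-,D_2,\gamma)<0<\Phi(\omega_+,D_2,\gamma),\qquad1+D_2<\sqrt{1+\omega_-^2}.$$

For small $h>0$ take

$$\omega_1=h,\qquad D_1=h^{3/2},\qquad|u_1|=1,\qquad|u_2|=h^{4/3},\qquad\omega_2\in[\omega_-,\omega_+].$$

Then $\|p\|\sim h$ and $\|Mp\|=O(h^{4/3})$. Hence $r\to0$ and $\alpha=\gamma\alpha^*\to\gamma$, uniformly in $\omega_2$. For small $h$, the intermediate value theorem gives an $\omega_2$ with $\Phi(\omega_2,D_2,\alpha)=0$. Also $\Phi(\omega_1,D_1,\alpha)>0$, because $\varepsilon D_1>\omega_1^2$. By (5.2),

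$$|u_1'|>1,\qquad|u_2'|=|u_2|.\tag{5.3}$$

**The projections.** Define

$$\Omega=\big\{z\ \big|\ |z_1|\le1,\ \ |\eta_1||z_1|+|\eta_2||z_2|\le|\eta_1||\tilde u_1|+|\eta_2||\tilde u_2|\big\}.$$

For small $h$ we have $|\tilde u_1|<1$. Thus $\tilde u\in\Omega$, and $\eta$ is normal there. Moreover $u\in\Omega$, since $|\eta_1|(1-|\tilde u_1|)\sim h^3$, whereas $|\eta_2|(|\tilde u_2|-|u_2|)$ is bounded below by a positive multiple of $h^{8/3}$.

By (5.3), the projection of $u'$ onto $\{|z_1|\le1\}$ has the same moduli as $u$. It lies in $\Omega$ and is therefore $u^{\rm new}$. The problem is invariant under rotation of each coordinate, so the argument repeats at every iteration.

**Theorem 5.1** *Let $t>1$ and $\gamma(1+\beta^2L^2)>2$. There is a skew-symmetric linear VI on a compact convex subset of $R^4$, with Lipschitz constant at most $L$, and a run of the general method with $\beta_k\equiv\beta$ that satisfies (1.3) and stays at a constant positive distance from the unique solution.*

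For the value $\gamma=1.8$ used in [6], the hypothesis is $\beta L>1/3$.

### 5.2 The case $\gamma t>2$

Take $Mz=-i\omega z$ on $\mathbb C$. Then $r=\omega$ and $\alpha=\gamma/(1+\omega^2)$.

Suppose first that $\gamma>1$. Let $\Omega$ be the convex hull of the $N$-th roots of unity, and put $\theta=\pi/N$. For large $N$, let $\omega$ be the smaller root of $\alpha\omega=2\tan\theta$. Since $\omega\to0$, we may assume

$$\omega\le\min\{\nu,\beta L\},\qquad\alpha\ge1,\qquad\alpha t\ge2.$$

The edge from $u=1$ to $e^{2i\theta}$ has length $2\sin\theta$, direction $ie^{i\theta}$ and outer normal $e^{i\theta}$. As $\omega\cos\theta\le2\sin\theta$, the predictor lies on this edge:

$$\tilde u=1+\omega\cos\theta\;ie^{i\theta},\qquad\eta=\omega\sin\theta\;e^{i\theta}.$$

Using $d_1=(1+i\omega)p$, we obtain

$$u-\alpha d(t)=e^{2i\theta}+\alpha\omega^2\cos\theta\Big(\frac{\alpha t}2-1\Big)e^{i\theta}.$$

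The last term is normal to $\Omega$ at $e^{2i\theta}$, so the new iterate is the next vertex.

For $\gamma=1$, let $\Omega$ be the unit disc and $|u|=1$. Then (5.2) applies with $1+D=\sqrt{1+\omega^2}$, and $\Phi/\omega^2\to t-2>0$ as $\omega\to0$. For small $\omega$ the iterates remain on the unit circle.

**Theorem 5.2** *If $\gamma t>2$, the conclusion of Theorem 5.1 holds in $R^2$ for all $\beta,L>0$.*

## 6 Growth of the distance for every $t>1$

For $t\in[0,1]$, the iterates never move farther from a solution than $u^0$ is. We show that no dimension-free substitute for this property holds when $t>1$, however small $\beta L$ is. We first prescribe an orbit and then build the set $\Omega$ around it.

### 6.1 Realizing a prescribed orbit

Let $\Xi\subset(0,\infty)$ be a finite union of compact intervals, carrying a nonzero finite measure $\omega$ with a density. Let $D(s,\xi)>0$ be continuous on $[0,1]\times\Xi$ and Lipschitz in $s$, uniformly in $\xi$. Define

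$$b(s,\xi)=\gamma\big(1-\tfrac\gamma2\big)\xi^2-\gamma\varepsilon D(s,\xi),\qquad a(s,\xi)=\exp\Big(-\int_0^sb(s',\xi)\,ds'\Big).$$

Here $\xi$ is a rescaled rotation frequency, $a$ is the amplitude at that frequency, and $D$ describes the normal vector.

**Lemma 6.1** *Let $t>1$ and $K>0$. Suppose that*

$$4t\int D^2a^2\,d\omega\le\int D\xi^2a^2\,d\omega\qquad\text{for all }s\in[0,1],\tag{6.1}$$

*and that $\int a(1,\xi)^2d\omega>K^2\omega(\Xi)$. Then there are an invertible skew-symmetric matrix $M$ of arbitrarily small norm and a polytope $\Omega$ with $0$ in its interior, such that a run of the general method with $\beta F(u)=Mu$ satisfies $\|u^N\|>K\|u^0\|$ for some $N$.*

**Proof.** We first work in the complex space $L^2(\omega)$, with the real part of the usual inner product. Let $h>0$ be small, and let $M$ be multiplication by $-ih\xi$. Put

$$N=\lfloor h^{-2}\rfloor,\qquad\psi=2-\gamma/2,\qquad D_k=D(kh^2,\cdot).$$

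Starting from $u^0\equiv1$, define

$$\begin{aligned}\eta^k&=h^2D_k(1+i\psi h\xi)u^k,\\ \tilde u^k&=u^k-Mu^k-\eta^k,\\ u^{k+1}&=u^k-\alpha_k(M\tilde u^k-\varepsilon\eta^k),\end{aligned}\tag{6.2}$$

where $\alpha_k=\gamma\alpha_k^*$ is computed from (5.1). Since $\|M\|=O(h)$, we have $\alpha_k=\gamma+O(h^2)$. Uniformly in $k\le N$ and $\xi$,

$$\frac{\tilde u^k}{u^k}=1+ih\xi-h^2D_k+O(h^3),\qquad\frac{u^{k+1}}{u^k}=\exp\big(i\gamma h\xi-h^2b(kh^2,\xi)+O(h^3)\big).\tag{6.3}$$

In particular $u^k\ne\tilde u^k$, so the steps are well defined, and

$$u^k=e^{i\gamma kh\xi}\big(a(kh^2,\xi)+O(h)\big).\tag{6.4}$$

Thus $\|u^N\|>K\|u^0\|$ for small $h$. We claim that, for small $h$ and all $j,k\le N$,

$$\langle\eta^k,\tilde u^k-x\rangle>0\qquad\text{for }x=0,\quad x=u^j,\quad\text{and }x=\tilde u^j\ (j\ne k).\tag{6.5}$$

For $x=0$ this follows from (6.2)–(6.4). For the other points write

$$\langle\eta^k,\tilde u^k-x\rangle=h^2\int D_k|u^k|^2Q\,d\omega,\qquad Q=\mathrm{Re}\Big[(1-i\psi h\xi)\frac{\tilde u^k-x}{u^k}\Big].\tag{6.6}$$

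Suppose that (6.5) fails along a sequence $h\to0$, and put $\ell=j-k$. After passing to a subsequence, $kh^2\to s$ and $jh^2\to s'$, the type of $x$ is fixed, and one of the following cases occurs. Below, $D$ and $a$ are evaluated at $s$ unless indicated otherwise.

*Case 1: $\ell$ is constant.* Expanding (6.3) to second order gives

$$h^{-2}Q\to\begin{cases}\frac12\gamma^2\ell^2\xi^2-\gamma\varepsilon\ell D,&x=\tilde u^j,\\[2pt]\frac12\big(3-\gamma+(\gamma\ell-1)^2\big)\xi^2-(1+\gamma\varepsilon\ell)D,&x=u^j.\end{cases}$$

By (6.1), an expression $c_1\xi^2-c_2D$ has a positive integral against $Da^2d\omega$ whenever $c_1>|c_2|/(4t)$. This holds in the first line because $\gamma|\ell|\ge1$. In the second line put $y=\gamma\ell-1$. Then

$$c_1>\frac{1+y^2}2\ge\frac{1+|y|}4,\qquad|c_2|=|t+\varepsilon y|\le t(1+|y|).$$

*Case 2: $|\ell|\to\infty$ and $h\ell$ has a finite limit $\sigma$.* By (6.3),

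$$Q=1-\cos\big((\gamma\ell+O(1))h\xi\big)+O(|\ell|h^2).$$

If $\sigma=0$, then $Q/(h\ell)^2\to\gamma^2\xi^2/2$. If $\sigma\ne0$, then $Q\to1-\cos(\gamma\sigma\xi)$. Both limits are uniform in $\xi$ and positive almost everywhere.

*Case 3: $h|\ell|\to\infty$.* By (6.4), the integral in (6.6) equals

$$\int Da^2\,d\omega-\int D\,a(s,\xi)a(s',\xi)\cos(\gamma\ell h\xi)\,d\omega+o(1).$$

The first term is positive, and the second tends to zero by the Riemann–Lebesgue lemma.

In each case (6.6) is eventually positive. This contradiction proves (6.5).

Fix such an $h$. The functions in (6.2) are continuous in $\xi$ and depend on $\omega$ only through the numbers $\alpha_k$. These numbers are ratios of integrals of continuous functions, with positive denominators. By induction on $k$, all the inner products involved are continuous under weak convergence of $\omega$. The finitely many strict inequalities (6.5) and $\|u^N\|>K\|u^0\|$ therefore persist for some finitely supported measure. The space is then a finite-dimensional Euclidean space.

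Let $\Omega$ be the convex hull of the points $u^j,\tilde u^j$ with $j\le N$ and a sufficiently small cube centred at $0$. By (6.5), $\eta^k$ is normal to $\Omega$ at $\tilde u^k$. Hence $\tilde u^k=P_\Omega[u^k-Mu^k]$. Since $u^{k+1}\in\Omega$ for $k<N$, the recursion (6.2) is the general method. □

### 6.2 Choosing the amplitudes

We let many frequency scales push the same slow component, one after another. Their initial sizes add in squares, while their pushes add linearly.

**Theorem 6.1** *Let $t>1$, $\beta,L>0$ and $K\ge1$. In a sufficiently large dimension there is a skew-symmetric linear VI on a polytope, with Lipschitz constant at most $L$ and a unique solution $u^*$, and a run of the general method with $\beta_k\equiv\beta$ that satisfies (1.3) and*

$$\|u^N-u^*\|>K\|u^0-u^*\|\qquad\text{for some }N.$$

**Proof.** For $\Lambda\ge2$ let $\Xi=[\frac14,\frac12]\cup[1,\Lambda]$. On $[1,\Lambda]$ take

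$$d\omega=d\xi/\xi,\qquad D=\xi^2/(8t).$$

On $[\frac14,\frac12]$ let $\omega$ be uniform with mass $\ln\Lambda$, and take

$$D=\frac\delta{s+\Lambda^{-2}},\qquad\delta=\frac{\ln(2K)}{\gamma\varepsilon\ln(1+\Lambda^2)}.$$

On this interval

$$a(s,\xi)=e^{-\gamma(1-\gamma/2)\xi^2s}(1+\Lambda^2s)^{\gamma\varepsilon\delta},$$

so $a\le2K$ and $a(1,\xi)\ge2Ke^{-1/8}$. Since $\omega(\Xi)=2\ln\Lambda$,

$$\int a(1,\xi)^2d\omega\ge4e^{-1/4}K^2\ln\Lambda>K^2\omega(\Xi).$$

It remains to verify (6.1). On $[1,\Lambda]$ we have $a^2\ge e^{-s\xi^2}$. With $X=(s+\Lambda^{-2})^{-1/2}\le\Lambda$, it follows that

$$\int(D\xi^2-4tD^2)a^2\,d\omega\ge\frac1{16t}\int_1^\Lambda\xi^3e^{-s\xi^2}d\xi-16tK^2\delta^2X^4\ln\Lambda.\tag{6.7}$$

The integral on the right is at least $\frac{15}{64}e^{-4}X^4$. To see this, restrict it to $[X/2,X]$ if $X\ge2$, and to $[1,2]$ otherwise. On the other hand, $\delta^2\ln\Lambda\to0$ as $\Lambda\to\infty$. For large $\Lambda$, the right side of (6.7) is therefore positive for all $s\in[0,1]$.

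Apply Lemma 6.1 with $\|M\|\le\min\{\nu,\beta L\}$. □

## 7 Concluding remarks

Under the accepting rule of [6], the convex combinations of the geminate directions are exactly the directions $d(t)$ for which the general method always converges. Thus $d_2$ is the last direction in this family that is safe for all monotone problems. Strong monotonicity permits an excess of order $\sqrt{\beta\mu}$, and this order cannot be improved. The examples concern the methods for asymmetric problems. For the symmetric quadruplets of [6] with unit step, the new iterate is $P_\Omega[\tilde u+t\eta]=\tilde u$ for every $t\ge0$.

One case is settled only in part. Suppose that $\beta$ is constant, $\gamma(1+\beta^2L^2)\le2$ and $1<t\le2/\gamma$. Theorem 6.1 excludes every dimension-free bound of the form $\|u^k-u^*\|\le K\|u^0-u^*\|$. We do not know whether, in this range, the sequence can fail to converge on a fixed finite-dimensional problem.
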